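\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Two hidden layers can learn what one can only represent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small neural networks are NP-hard to train, and it is widely believed that a larger network can remove the difficulty. We study this belief with no assumption on the distribution of the inputs. The labels come from a rectifier network of constant size which computes a convex function, such as a sum of rectifiers. There are three results. First, every such network can be learned in polynomial time, whatever the size of its weights. Second, for bounded weights and inputs, stochastic gradient descent from a random initialization learns it to error $\varepsilon$. The trained network has a softmax output, and its width and number of steps are polynomial in $1/\varepsilon$ and independent of the dimension. The softmax can be replaced by a second hidden layer of rectifiers. Third, this extra layer is necessary. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm learns a sum of two rectifiers using a single hidden layer with polynomially bounded weights, at any polynomial width. Thus depth makes training tractable where width does not, for a target which the shallow network represents exactly with two neurons.
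\end{abstract}

\section{Introduction}

Blum and Rivest proved that training a network of three threshold neurons is NP-complete \cite{BR}, and training a sum of two rectified linear units (ReLUs) is NP-hard even when a perfect fit exists \cite{GKMR}. Rister and Rubin asked what can nevertheless be guaranteed for ReLU networks on arbitrary data \cite{RR}. They showed that the objective is piecewise multi-convex, which yields convergence results for partial minima, and that a single neuron can have arbitrarily poor local minima. They left open whether more specialized networks, deep ones in particular, could do better. We give a natural learning problem in which they provably do.

Consider learning a sum of $k$ ReLUs to error $\varepsilon$, with weights and inputs in the unit ball of $\R^d$. For Gaussian inputs and constant $k$, polynomial time is enough \cite{CKM}. For arbitrary distributions this was known when $k=1$ \cite{KKKS}. For $k\ge2$, the algorithms of Goel et al.\ take time exponential in a power of $1/\varepsilon$ \cite{GKKT,GKMR}. Under the Gap Exponential Time Hypothesis this cannot be avoided if the hypothesis must also have $k$ neurons \cite{GKMR}. Rational approximation is the standard route to quasi-polynomial bounds for problems of this kind \cite{KS,Tel}. We know of no earlier polynomial bound, even for $k=2$.

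We obtain one for every constant $k$, and more generally for every maximum of a constant number of affine functions. Theorem \ref{thm:exact} treats exact labels and unbounded weights. Theorem \ref{thm:sgd} treats the bounded case by stochastic gradient descent, and tolerates a polynomially small amount of arbitrary label noise. Both rest on the fact that the label is the largest root of a polynomial of constant degree. Multiplying the pieces together to remove a combinatorial choice is an old idea. It underlies the learning of $k$-term DNF by $k$-CNF \cite{PV} and the algebraic clustering of subspaces \cite{VMS}. Closest to our approach is the work of Henrion, Korda and Lasserre, who fit piecewise functions by writing them as minimizers of polynomials \cite{HKL}. We construct such a polynomial with a growth bound which is uniform, including at points where pieces tie, and with no dependence on the dimension. Given this, our analysis of gradient descent follows the random feature method \cite{RaRe,Dan}.

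The network we train has a nonlinear stage after its hidden layer, and our last result shows that such a stage is needed. Theorem \ref{thm:two} learns in polynomial time with two hidden layers, while theorem \ref{thm:hard} shows that the same task is NP-hard with one. The closest published lower bound is that of Khot and Saket, who ruled out learning an intersection of two halfspaces by a constant number of halfspaces \cite{KhS}. Ours must hold against any polynomial number of neurons, where the polynomial may involve $1/\varepsilon$ as well as $d$. Known separations between one and two hidden layers, including those which come with training guarantees, use targets that the shallow network cannot represent \cite{ES,SL}. Here the target is a shallow network of two neurons, and the separation is purely computational.

\section{Preliminary material}\label{sec:prelim}

We write $[z]_+=\max(z,0)$. Norms are Euclidean for vectors and Frobenius for matrices unless marked otherwise. In sections \ref{sec:prelim} to \ref{sec:sgd}, the integer $K$ is fixed, and $c,C$ denote positive constants which depend only on $K$ and may change from line to line.

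\begin{definition}
The class $\mathcal{C}_K$ consists of the functions
\[
f(x)=\max_{1\le j\le K}u_j(x),\qquad u_j(x)=w_j^Tx+b_j,\qquad x\in\R^d.
\]
We call $f$ \textbf{normalized} if $\|w_j\|+|b_j|\le1$ for all $j$.
\end{definition}

A ReLU network with $k$ neurons, of any depth, has at most $2^k$ distinct affine pieces. If the function it computes is convex, then it is the maximum of these pieces, and so lies in $\mathcal{C}_{2^k}$. This covers every network with one hidden layer and nonnegative output weights, as well as the input convex networks of \cite{AXK}. For example,
\[
[u_1]_++[u_2]_+=\max(0,u_1,u_2,u_1+u_2).
\]

To each $f\in\mathcal{C}_K$ we attach two polynomials,
\begin{equation}\label{eq:energy}
Q(x,t)=\prod_{j=1}^K\big(t-u_j(x)\big),\qquad
E(x,t)=3Q(x,t)^2-\int_0^tQ(x,\tau)^2\,d\tau .
\end{equation}
The first term of $E$ vanishes at all $K$ candidate labels $u_j(x)$. The integral breaks the tie in favor of the largest.

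\begin{theorem}\label{thm:energy}
Let $f\in\mathcal{C}_K$ be normalized. For all $\|x\|\le1$ and $t\in[-1,1]$,
\[
c\,|t-f(x)|^{2K+1}\le E(x,t)-E(x,f(x))\le C\,|t-f(x)|.
\]
\end{theorem}

\begin{proof}
Fix $x$ and omit it from the notation. All roots of $Q$ lie in $[-1,1]$, so $|E'|\le C$ on this interval, which gives the upper bound. Since $f$ is the largest root,
\[
E(t)-E(f)=3Q(t)^2-\int_f^tQ(\tau)^2\,d\tau .
\]
If $t\ge f$, then $Q^2$ increases on $[f,t]$, so the integral is at most $2Q(t)^2$. The difference is then at least $Q(t)^2\ge(t-f)^{2K}\ge\frac12(t-f)^{2K+1}$.

If $t<f$, the difference is at least $\int_t^fQ^2$. At least half of the interval $[t,f]$ is at distance $(f-t)/(4K)$ or more from every root. Hence this integral is at least $c(f-t)^{2K+1}$.
\end{proof}

\section{Convex optimization}

We first treat exact labels, with no bounds on the weights or the inputs. Given examples $(x_i,y_i)_{i=1}^n$, we search over polynomials $P(x,t)$ of total degree at most $K$ in which $t^K$ has coefficient one. There are $D=\binom{d+K+1}{K}-1$ free coefficients, and $\|P\|$ denotes their Euclidean norm. Consider the problem
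\begin{equation}\label{eq:qp}
\begin{aligned}
\text{minimize }\ &\|P\|^2\\
\text{subject to }\ &P(x_i,y_i)=0,\quad \partial_t^jP(x_i,y_i)\ge0\qquad(1\le i\le n,\ 1\le j<K).
\end{aligned}
\end{equation}
This is a convex quadratic program. For rational data it can be solved exactly in time polynomial in $D$, $n$ and the bit length \cite{KTK}. We predict $\hat f(x)$ to be the largest real root of $P(x,\cdot)$, or zero if there is none.

\begin{theorem}\label{thm:exact}
Let $f\in\mathcal{C}_K$, let $x_1,\dots,x_n,x$ be drawn independently from any distribution on $\R^d$, and let $y_i=f(x_i)$. Then problem \eqref{eq:qp} is feasible, $\hat f$ fits every example exactly, and
\[
\Pr\big(\hat f(x)\ne f(x)\big)\le\frac{D}{n+1}.
\]
\end{theorem}

\begin{proof}
The polynomial $Q(x_i,y_i+s)=\prod_j(s+y_i-u_j(x_i))$ has nonnegative coefficients in $s$ and no constant term, so $Q$ is feasible. Conversely, if $P$ satisfies the constraints of an example $(x,y)$, then $P(x,y)=0$ and $P(x,y+s)\ge s^K$ for $s>0$. So $y$ is the largest real root.

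Now solve the problem on all $n+1$ examples, including $(x,f(x))$. The solution $P^*$ is unique. Apply Helly's theorem to the $n+1$ constraint sets and the open ball $\{\|P\|<\|P^*\|\}$. It shows that some set of at most $D$ examples already has solution $P^*$. Leaving out any other example does not change the solution, and that example is then predicted correctly. The bound follows by exchangeability.
\end{proof}

Thus $O(d^K/\varepsilon)$ examples and polynomial time give exact predictions with probability $1-\varepsilon$. The exponent should grow with $K$. Indeed a $K$-term DNF formula agrees on $\{0,1\}^d$ with a function in $\mathcal{C}_{K+1}$, and formulas with an unbounded number of terms are hard to learn under a standard assumption on local pseudorandom generators \cite{DV}.

\section{Neural networks}\label{sec:net}

We now describe the network to be trained. Let $1/\varepsilon$ be an integer, larger than a constant depending on $K$, and put
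\[
\delta=\varepsilon^{2K+2},\qquad G=\delta\mathbb{Z}\cap[-1,1],\qquad \tilde x=(x,1).
\]
The network has $m$ hidden ReLUs, and computes one score for each label value in the grid $G$. Its parameters are $W\in\R^{m\times(d+1)}$ and $A\in\R^{G\times m}$. Its features, scores and output are
\[
\phi_W(x)=\frac{[W\tilde x]_+}{\sqrt m},\qquad s=A\phi_W(x),\qquad
F(s)=\frac{\sum_{t\in G}t\,e^{s_t}}{\sum_{t\in G}e^{s_t}} .
\]
For a label $y\in[-1,1]$, let $\hat y$ be a nearest point of $G$. The objective is
\begin{equation}\label{eq:loss}
h(s,y)=\log\Big(1+\sum_{t\in G:\ |t-y|>\varepsilon}e^{s_t-s_{\hat y}}\Big).
\end{equation}
This is the usual cross-entropy for the class $\hat y$, except that other classes within $\varepsilon$ of the label are not counted as competitors.

\begin{lemma}\label{lem:loss}
The objective is convex and smooth in $s$, with $\|\nabla_sh\|\le2$. Moreover $|F(s)-y|\le\varepsilon+2h(s,y)$.
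\end{lemma}

\begin{proof}
The first claims are standard properties of the log-sum-exp function. Let $Z$ be the sum in \eqref{eq:loss}. The softmax gives total weight at most $Z/(1+Z)\le\log(1+Z)$ to the points with $|t-y|>\varepsilon$, and always $|t-y|\le2$.
\end{proof}

\begin{definition}
A distribution of pairs $(x,y)$ is \textbf{admissible} if $\|x\|\le1$, $|y|\le1$, and $\E|y-f(x)|\le\delta^3$ for some normalized $f\in\mathcal{C}_K$.
\end{definition}

Our next result says that a random hidden layer already supports a small objective value.

\begin{theorem}\label{thm:comparator}
Let $(x,y)$ be admissible, let $m\ge\delta^{-11}$, and let $W_0$ have independent standard Gaussian entries. There is a matrix $A^*$, depending only on $W_0$ and $f$, such that
\[
\E\|A^*\|^2\le C\delta^{-3},\qquad \E\,h\big(A^*\phi_{W_0}(x),y\big)\le C\delta .
\]
Each column of $A^*$ is a polynomial in $t\in G$ of degree at most $2K+1$.
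\end{theorem}

We begin by expressing the polynomial $E$ through random neurons.

\begin{lemma}\label{lem:hermite}
Let $z$ be a standard Gaussian vector in $\R^{d+1}$. There are functions $\psi_t(z)$, polynomial of degree at most $2K+1$ in $t$, such that for all $|t|\le1$,
\[
\E\,\psi_t(z)^4\le C,\qquad \E\,\psi_t(z)[z^T\tilde x]_+=\|\tilde x\|^{1-2K}E(x,t).
\]
\end{lemma}

\begin{proof}
Write $Q(x,t)^2=\prod_{i=1}^{2K}v_i^T\tilde x$, where the $v_i$ list each vector $(-w_j,t-b_j)$ twice. Their norms are at most two. Let $H_t(z)$ be the component of $\prod_iv_i^Tz$ of Hermite degree $2K$. H\"older's inequality gives $\E H_t^2\le C$, and Gaussian hypercontractivity then gives $\E H_t^4\le C$.

Let $\mathrm{He}_n$ be the monic Hermite polynomials, and let $e$ be a unit vector. Then $H_t$ is orthogonal to $\mathrm{He}_n(e^Tz)$ for $n\ne2K$, and integration by parts gives
\[
\E\,H_t(z)\,\mathrm{He}_{2K}(e^Tz)=(2K)!\prod_iv_i^Te.
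\]
Expanding the rectifier in Hermite polynomials, we obtain
\[
\E\,H_t(z)[e^Tz]_+=\kappa\prod_iv_i^Te,\qquad
\kappa=\E\,[z_1]_+\mathrm{He}_{2K}(z_1)=\frac{\mathrm{He}_{2K-2}(0)}{\sqrt{2\pi}}\ne0 .
\]
By homogeneity, $\E\,H_t(z)[z^T\tilde x]_+=\kappa\|\tilde x\|^{1-2K}Q(x,t)^2$. Now take $\psi_t=\kappa^{-1}(3H_t-\int_0^tH_\tau\,d\tau)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:comparator}]
Let $z^{(1)},\dots,z^{(m)}$ be the rows of $W_0$, and set $A^*_{t,i}=-\psi_t(z^{(i)})/(\delta\sqrt m)$. Since $|G|\le3/\delta$, we have $\E\|A^*\|^2\le C\delta^{-3}$. For fixed $x$, the vector $A^*\phi_{W_0}(x)$ is an average of $m$ independent vectors with mean $s^*$, where
\[
s^*_t=-\delta^{-1}\|\tilde x\|^{1-2K}E(x,t).
\]
By the fourth moment bound, its mean squared distance from $s^*$ is at most $C\delta^{-3}/m\le C\delta^8$. As $h$ is Lipschitz, it remains to show that $\E\,h(s^*,y)\le C\delta$.

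Suppose that $|y-f(x)|\le\delta$. Then $|\hat y-f(x)|\le2\delta$, while every $t$ in the sum \eqref{eq:loss} has $|t-f(x)|\ge\varepsilon/2$. Theorem \ref{thm:energy} gives
\[
E(x,t)-E(x,\hat y)\ge c\,\varepsilon^{2K+1}-C\delta\ge c\,\delta/\varepsilon .
\]
Since $1\le\|\tilde x\|\le\sqrt2$, we get $h(s^*,y)\le|G|e^{-c/\varepsilon}\le\delta$. The remaining case has probability at most $\delta^2$ by Markov's inequality, and there $h(s^*,y)\le C/\delta$.
\end{proof}

\section{Gradient descent}\label{sec:sgd}

We initialize $W_0$ with independent standard Gaussian entries, and set $A_0=0$. At step $k$ we draw an independent example $(x_k,y_k)$ and update both layers by
\[
(A_{k+1},W_{k+1})=(A_k,W_k)-\alpha\,\nabla_{A,W}\,h\big(A_k\phi_{W_k}(x_k),y_k\big).
\]
The derivative of the rectifier at zero may be given any value in $[0,1]$.

\begin{theorem}\label{thm:sgd}
Let the distribution of examples be admissible. Take $\alpha=\delta$, $T=\delta^{-5}$ and any width $m\ge\delta^{-11}$. If $k$ is uniform on $\{0,\dots,T-1\}$ and $(x,y)$ is a fresh example, then
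\[
\E\,\big|F(A_k\phi_{W_k}(x))-y\big|\le2\varepsilon .
\]
\end{theorem}

\begin{proof}
We first bound the movement of the features. Put
\[
\rho=\sqrt{2/m}\,\max_{k\le T}\|W_k-W_0\|,\qquad a=\max_{k\le T}\|A_k\|,\qquad S=\alpha\sum_{k<T}\|\phi_{W_0}(x_k)\| .
\]
Then $\|\phi_{W_k}(x)-\phi_{W_0}(x)\|\le\rho$ on the unit ball. The gradient in $A$ has norm at most $2\|\phi_{W_k}(x_k)\|$, and the gradient in $W$ has norm at most $2\sqrt{2/m}\,\|A_k\|$. Summing the updates gives
\[
a\le2S+2\alpha T\rho,\qquad \rho\le4\alpha Ta/m .
\]
Since $(\alpha T)^2/m\le\delta^3\le1/16$, these imply $\rho\le16\alpha TS/m$. Also $\E\|\phi_{W_0}(x)\|^2\le1$, so $\E S^2\le(\alpha T)^2$. Hence $\E\rho^2\le(16\delta^3)^2$.

Next let $h_k(A)=h(A\phi_{W_k}(x_k),y_k)$, which is convex in $A$, and take $A^*$ from theorem \ref{thm:comparator}. Expanding the square and using convexity,
\begin{equation}\label{eq:step}
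\|A_{k+1}-A^*\|^2\le\|A_k-A^*\|^2-2\alpha\big(h_k(A_k)-h_k(A^*)\big)+4\alpha^2\|\phi_{W_k}(x_k)\|^2 .
\end{equation}
Furthermore $h_k(A^*)\le h(A^*\phi_{W_0}(x_k),y_k)+2\|A^*\|\rho$. By Cauchy--Schwarz, the right side has expectation at most $C\delta+C\delta^{3/2}$. Summing \eqref{eq:step} therefore gives
\[
\frac1T\sum_{k<T}\E\,h_k(A_k)\le C\delta+\frac{C\delta^{-3}}{2\alpha T}+C\alpha\le C\delta .
\]
The example $(x_k,y_k)$ is independent of $(A_k,W_k)$, so lemma \ref{lem:loss} bounds the expected error by $\varepsilon+C\delta\le2\varepsilon$.
\end{proof}

The running time is $d\,\varepsilon^{-O(K)}$ at the smallest permitted width. Applied to the uniform distribution on a finite dataset, the theorem bounds the training error with a width that depends on neither the dimension nor the number of points. The proof never compares two nearby trajectories, so exponentially small rounding errors add only negligible terms to its inequalities.

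We can also return an ordinary ReLU network.

\begin{theorem}\label{thm:two}
There is a randomized algorithm which, given examples $(x,f(x))$ for a normalized $f\in\mathcal{C}_K$ and any distribution on the unit ball, runs in time polynomial in $d$ and $1/\varepsilon$. With probability at least $2/3$ it returns a ReLU network $g$ with two hidden layers, a linear output and polynomially bounded weights, such that $\E|g(x)-f(x)|\le\varepsilon$.
\end{theorem}

\begin{proof}
Let $\mathcal{P}\subset\R^G$ be the space of polynomials of degree at most $2K+1$. Run gradient descent with $m=\delta^{-11}$, projecting each column of the gradient in $A$ orthogonally onto $\mathcal{P}$. The columns of $A_k-A^*$ lie in $\mathcal{P}$, so \eqref{eq:step} and the rest of the proof are unchanged. By Markov's inequality, with probability at least $4/5$ the chosen iterate has error at most $20\varepsilon$ and has $\|A_k\|$ and $\|W_k\|$ polynomially bounded. Its scores then lie in a cube of polynomial side length in $\mathcal{P}$.

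The function $F$ is bounded and 2-Lipschitz, and $\mathcal{P}$ has the constant dimension $2K+2$. Extend $F$ from the cube to a periodic function by reflection. A Fej\'er mean of polynomial order approximates it uniformly within $\varepsilon/2$. This mean is a sum of polynomially many sinusoids of linear forms, with bounded coefficients that can be computed by quadrature. Piecewise linear interpolation of the sinusoids replaces it, within another $\varepsilon/2$, by a combination of polynomially many ReLUs with polynomially bounded weights. These form the second hidden layer. The total error is at most $21\varepsilon$, and we rescale $\varepsilon$.
\end{proof}

\section{Global optimization with one hidden layer}

Fix any 1-Lipschitz activation $\sigma$ which can be evaluated in polynomial time, such as the rectifier or the sigmoid. A \textbf{shallow network} and its \textbf{path norm} are
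\[
g(x)=a_0+\sum_ia_i\,\sigma(v_i^Tx+b_i),\qquad \|g\|=\sum_i|a_i|\,\|v_i\| .
\]
A network of polynomial width and polynomially bounded weights has polynomial path norm.

\begin{theorem}\label{thm:hard}
Let $\beta>0$. Suppose there is a randomized algorithm with the following guarantee for every target
\[
f(x)=[w_1^Tx]_++[w_2^Tx]_+,\qquad \|w_1\|,\|w_2\|\le1/2,
\]
and every finitely supported distribution on rational points of the unit ball. Given $\varepsilon$ and examples $(x,f(x))$, it runs in time polynomial in $d$, $1/\varepsilon$ and the bit length of the examples. With probability at least $2/3$ it returns a shallow network with
\[
\E|g(x)-f(x)|\le\varepsilon,\qquad \|g\|\le(d/\varepsilon)^\beta .
\]
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

These targets are normalized members of $\mathcal{C}_4$, so theorem \ref{thm:two} solves the same problem with one more layer.

The proof has three stages. We first write an NP-hard problem as a system of polynomial equations. We then construct a random polynomial $\chi$ which equals $\pm1$ at every solution, but which, when the problem is far from satisfiable, almost never looks constant to any fixed linear functional. Finally we make an input from random multiples of $1-\chi$ and $1+\chi$. At a solution exactly one of these vanishes, and this accounts for the two neurons.

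We use the following form of label cover. An instance of size $N$ has a bipartite graph with at most $N$ vertices and edges, a probability distribution on its edges, and an alphabet $\Sigma$ with $|\Sigma|\le N$. Each edge $e=(u,v)$ carries a partial map $\pi_e:\Sigma\to\Sigma$, and is satisfied when $\pi_e$ sends the label of $u$ to the label of $v$. The value of the instance is the largest probability that a random edge is satisfied, over all labelings.

\begin{theorem}[Dinur and Steurer {\cite[Corollary 1.4]{DS}}]\label{thm:lc}
It is NP-hard to distinguish instances of value one from instances of value at most $(\log N)^{-5}$.
\end{theorem}

We call these \textbf{yes} and \textbf{no} instances, and assume that $N$ is large. A quantity is \textbf{negligible} if it is eventually smaller than every inverse power of $N$.

\subsection*{The equations}

Following Arora et al.\ \cite{ABSS}, introduce variables $X_{v,a}$ and the equations
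\begin{equation}\label{eq:lin}
\sum_aX_{v,a}=1,\qquad X_{v,b}=\sum_{a:\,\pi_e(a)=b}X_{u,a}.
\end{equation}
The first is imposed for every vertex, and the second for every edge $e=(u,v)$ and label $b$. Put
\[
\ell=\lceil\log^2N\rceil,\qquad q=6\ell^3,\qquad r=\lceil\log N/\log\ell\rceil,
\]
so that $q^r\le(\ell N)^4\le N^5$.

A random \textbf{hash} is a pair $(u,\omega)$, where $u$ is the first endpoint of a random edge and $\omega:\Sigma\to[q]$ is a uniformly random map. Its \textbf{bucket sums} are $\sum_{a:\,\omega(a)=b}X_{u,a}$ for $b\in[q]$. A random \textbf{view} is a list of $r$ independent hashes. Given a real solution of \eqref{eq:lin}, call a hash \textbf{good} if at least $\ell$ of its bucket sums have absolute value at least $1/(2N^2)$. Call a view good if it contains a good hash.

\begin{lemma}\label{lem:views}
Draw a list $\mathcal{V}$ of $N^5$ independent views of a no instance. With probability $1-o(1)$, every real solution of \eqref{eq:lin} makes all but a fraction $2/N$ of these views good.
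\end{lemma}

\begin{proof}
Fix a solution, and let $S_u=\{a:|X_{u,a}|\ge N^{-2}\}$. Give each second endpoint $v$ a label $b$ with $|X_{v,b}|\ge1/N$. On every edge $(u,v)$, some element of $S_u$ is mapped to $b$. Labeling each $u$ uniformly from $S_u$ therefore satisfies a random edge with probability at least $\Pr(|S_u|<\ell)/\ell$. It follows that
\[
\Pr(|S_u|<\ell)\le\ell(\log N)^{-5}\le1/(2\ell).
\]

Suppose $|S_u|\ge\ell$. Fix $\ell$ of its elements, and expose $\omega$ on all other labels. Call a bucket heavy if its partial sum has absolute value at least $1/(2N^2)$. If there are $2\ell$ heavy buckets, then $\ell$ of them receive no further element, and the hash is good. Otherwise the fixed elements fall into distinct buckets which are not heavy, except with probability $3\ell^2/q=1/(2\ell)$, and again the hash is good. So a hash fails to be good with probability at most $1/\ell$, and a view with probability at most $\ell^{-r}\le1/N$.

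It remains to treat all solutions at once. Among any $P=N^5$ views, the set of good ones is determined by $2Prq$ linear inequalities in at most $N^2$ unknowns. There are thus at most $(2Prq+1)^{N^2}$ possible sets. By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}, the probability that some empirical frequency differs from its mean by more than $1/N$ is at most
\[
8(2Prq+1)^{N^2}\exp\big(-P/(32N^2)\big)=o(1).\qedhere
\]
\end{proof}

For each view $V=((u_i,\omega_i))_{i\le r}$ in $\mathcal{V}$, add variables $Z_{V,c}$ indexed by $c\in[q]^r$, with the equations
\begin{equation}\label{eq:quad}
\sum_cZ_{V,c}=1,\qquad
\sum_{c:\,c_i=b}Z_{V,c}=\sum_{a:\,\omega_i(a)=b}X_{u_i,a},\qquad
Z_{V,c}Z_{V,c'}=\mathbf{1}_{c=c'}Z_{V,c}.
\end{equation}
There are fewer than $N^{11}$ variables in all. For a yes instance, the indicators of a satisfying labeling and of its hash values give a zero-one solution of \eqref{eq:lin} and \eqref{eq:quad}.

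Regard each equation as a polynomial which should vanish. Let $I_n$ be the span of the products of these polynomials with monomials, taking only products of degree at most $n$. A \textbf{functional of order $n$} is a linear map $L$ from polynomials of degree at most $n$ to $\R$ which vanishes on $I_n$. It is \textbf{normalized} if $L(1)=1$. For a polynomial $\chi$ of degree at most $k$ and a functional of order at least $2k$, define the vector
\[
[\chi]_{L,k}=\big(L(\chi p)\big)_p,
\]
indexed by the monomials $p$ of degree at most $k$. Distances between such vectors are measured in the maximum norm, and we extend any such vector linearly to polynomials $p$. Finally, $\|p\|_1$ is the sum of the absolute values of the coefficients of $p$.

\subsection*{Polynomials which cannot be predicted}

In this part we fix a no instance and a list $\mathcal{V}$ satisfying the conclusion of lemma \ref{lem:views}. All bounds are uniform over these choices.

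\begin{definition}
A random polynomial $\chi$ of degree at most $k$ is \textbf{$(k,e,\gamma)$-spread} if there are $\theta=O(N^{-e})$ and a negligible $\nu$ with the following property. For every normalized functional $L$ of order $2k$, there is an event $\mathcal{B}$ with $\Pr(\mathcal{B})\le\theta$ such that, for every vector $\mu$,
\[
\Pr\big(\mathcal{B}\text{ fails and }\|[\chi]_{L,k}-\mu\|_\infty\le\gamma\big)\le\nu .
\]
We call $\mathcal{B}$ the \textbf{exceptional event} of $\chi$ for $L$. It depends only on the random choices which define $\chi$.
\end{definition}

The property is preserved when $\gamma$ is decreased. We now define a sequence of random polynomials. Let $\chi^{(0)}=\sum_cs_cZ_{V,c}$, where $V$ is uniform in $\mathcal{V}$ and the $s_c$ are independent random signs. Given independent copies $\chi_1,\dots,\chi_6$ of $\chi^{(j)}$, let
\begin{equation}\label{eq:rec}
\chi^{(j+1)}=\eta_+\chi_3\chi_4+\eta_-\chi_5\chi_6,\qquad \eta_\pm=\frac{\chi_1\pm\chi_2}{2}.
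\end{equation}
This is a variant of the sort function of Ambainis \cite{Amb}. O'Donnell et al.\ showed that the iterates of that function are much harder to make constant than their degree suggests \cite{OSTWZ}. We need a corresponding statement for linear functionals.

\begin{theorem}\label{thm:spread}
Fix $j$, and put $k=3^j$ and $\chi=\chi^{(j)}$. For every instance and every outcome,
\[
\deg\chi\le k,\qquad \chi^2-1\in I_{2k},\qquad \|\chi\|_1\le\tfrac12N^{6k}.
\]
For a no instance as above, $\chi$ is $(k,4^j,N^{-8k})$-spread.
\end{theorem}

The point is that $4^j$ grows faster than the degree $3^j$. The proof uses three lemmas. The first gives a way to verify the definition.

\begin{lemma}\label{lem:list}
Let $\mu$ be a random vector. Suppose that for every list of at most $1/\nu$ points, $\mu$ is within $3\gamma$ of the list with probability at most $\theta$. Then there is an event of probability at most $\theta$ outside of which every closed ball of radius $\gamma$ receives probability at most $\nu$.
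\end{lemma}

\begin{proof}
Take a maximal family of disjoint closed balls of radius $\gamma$, each with probability greater than $\nu$. It has fewer than $1/\nu$ members. Any ball of radius $\gamma$ with probability greater than $\nu$ meets one of them, and so lies within $3\gamma$ of its center. Take the event that $\mu$ is within $3\gamma$ of one of these centers.
\end{proof}

In the next two lemmas, $\chi_1,\dots,\chi_6$ are independent copies of a $(k,e,\gamma)$-spread polynomial, with parameters $\theta$ and $\nu$. We assume that $\chi_i^2-1\in I_{2k}$ and $\|\chi_i\|_1\le B$, where $B\gamma<1$.

\begin{lemma}\label{lem:product}
The product $\chi_1\chi_2$ is $(2k,2e,\gamma/(3B))$-spread.
\end{lemma}

\begin{proof}
Let $L$ be normalized of order $4k$, and let $\mathcal{B}_1,\mathcal{B}_2$ be the exceptional events of $\chi_1,\chi_2$ for its restriction to order $2k$. Fix a list of at most $\nu^{-1/2}$ vectors, and let $\mathcal{A}$ be the event that $[\chi_1\chi_2]_{L,2k}$ is within $\gamma/B$ of a member $\mu$ of the list. For a monomial $p$ of degree at most $k$ we have $(\chi_2^2-1)\chi_1p\in I_{4k}$. Hence on $\mathcal{A}$,
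\[
|L(\chi_1p)-\mu(\chi_2p)|=|L(\chi_1\chi_2\cdot\chi_2p)-\mu(\chi_2p)|\le\gamma .
\]
Given $\chi_2$, this puts $[\chi_1]_{L,k}$ in one of at most $\nu^{-1/2}$ fixed balls of radius $\gamma$. So $\Pr(\mathcal{A}\setminus\mathcal{B}_1)\le\sqrt\nu$, and the same holds for $\mathcal{B}_2$. The two exceptional events are independent, which gives $\Pr(\mathcal{A})\le\theta^2+2\sqrt\nu$. Now apply lemma \ref{lem:list}.
\end{proof}

\begin{lemma}\label{lem:select}
The polynomial $\Phi=\eta_+\chi_3\chi_4+\eta_-\chi_5\chi_6$ is $(3k,4e,\gamma^2/(18B))$-spread.
\end{lemma}

\begin{proof}
Let $L$ be normalized of order $6k$. Call $\eta_\pm$ \textbf{visible} if $\|[\eta_\pm]_{L,k}\|_\infty>\gamma/2$. At least one of the two is visible, since otherwise
\[
1=L(\chi_1^2)=L(\eta_+\chi_1)+L(\eta_-\chi_1)\le B\gamma<1 .
\]
If $\eta_\pm$ is not visible, then $[\chi_1]_{L,k}$ is within $\gamma$ of $\mp[\chi_2]_{L,k}$. Conditioning on each of $\chi_1,\chi_2$ in turn, we see that this has probability at most $\theta^2+2\nu$ for each sign.

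Let $\theta'=O(N^{-2e})$ and $\nu'$ be the parameters given by lemma \ref{lem:product}. Fix a list of at most $(\nu')^{-1/2}$ vectors, and let $\mathcal{A}$ be the event that $[\Phi]_{L,3k}$ is within $\gamma^2/(6B)$ of a member $\mu$ of the list.

Condition on $\chi_1,\chi_2$, and suppose that $\eta_+$ is visible. Choose a monomial $p_+$ of degree at most $k$ with $|L(\eta_+p_+)|>\gamma/2$. Then
\[
L_+(p)=\frac{L(\eta_+p_+p)}{L(\eta_+p_+)}
\]
is a normalized functional of order $4k$. On $\mathcal{A}$, every monomial $p$ of degree at most $2k$ satisfies
\[
\left|L_+(\chi_3\chi_4p)-\frac{\mu(p_+p)-L(\eta_-\chi_5\chi_6p_+p)}{L(\eta_+p_+)}\right|\le\frac{\gamma}{3B}.
\]
The fraction does not involve $\chi_3$ or $\chi_4$. Let $\mathcal{B}_+$ be the exceptional event of $\chi_3\chi_4$ for $L_+$. Conditioning further on $\chi_5,\chi_6$ shows that $\mathcal{A}\setminus\mathcal{B}_+$ has conditional probability at most $\sqrt{\nu'}$. If $\eta_-$ is visible, the same argument gives an exceptional event $\mathcal{B}_-$ of $\chi_5\chi_6$. When both events are defined, they are independent given $\chi_1,\chi_2$.

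Thus $\Pr(\mathcal{A}\mid\chi_1,\chi_2)\le(\theta')^n+2\sqrt{\nu'}$, where $n\in\{1,2\}$ is the number of visible terms. Averaging,
\[
\Pr(\mathcal{A})\le(\theta')^2+2(\theta^2+2\nu)\theta'+2\sqrt{\nu'}=O(N^{-4e}),
\]
and lemma \ref{lem:list} completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:spread}]
For $j=0$, the first three claims follow from \eqref{eq:quad} and $q^r\le N^5$. Let $L$ be normalized of order two. The numbers $L(X_{v,a})$ solve \eqref{eq:lin}. Let $\mathcal{B}$ be the event that $V$ is not good for this solution, so that $\Pr(\mathcal{B})\le2/N$. If $V$ is good, the second equation in \eqref{eq:quad} gives $\ell$ distinct indices $c$ with $|L(Z_{V,c})|\ge1/(2N^7)>N^{-8}$. Since $L(\chi Z_{V,c})=s_cL(Z_{V,c})$, a ball of radius $N^{-8}$ allows at most one value for each of these $\ell$ signs. We may therefore take $\nu=2^{-\ell}$, which is negligible.

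For the induction step, put $B=\frac12N^{6k}$. The polynomial \eqref{eq:rec} has degree at most $3k$, and coefficient norm at most $2B^3\le\frac12N^{18k}$. Both $\eta_+\eta_-$ and $\eta_+^2+\eta_-^2-1$ lie in $I_{2k}$, while $(\chi_3\chi_4)^2-1$ and $(\chi_5\chi_6)^2-1$ lie in $I_{4k}$. So its square is one modulo $I_{6k}$. Finally, lemma \ref{lem:select} applies with $\gamma=N^{-8k}$, and $\gamma^2/(18B)\ge N^{-24k}$.
\end{proof}

\subsection*{The training data}

\begin{proof}[Proof of theorem \ref{thm:hard}]
Choose $j$ with $4^j>(64\beta+41)3^j$, and set
\[
k=3^j,\qquad \gamma=N^{-8k},\qquad \Lambda=8N/\gamma,\qquad \varepsilon=N^{-41k}.
\]
Given an instance of label cover, draw the views $\mathcal{V}$. The input space $\R^d$ consists of pairs of polynomials of degree at most $2k$, written as coefficient vectors, so $d\le N^{23k}$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $I_{2k}\times I_{2k}$. It is rational and computable in polynomial time.

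An example is made from the following independent choices. Draw $\chi=\chi^{(j)}$. Draw an integer $\tau$ such that $\tau+N$ is binomial with parameters $2N$ and $1/2$. Draw two polynomials $p,p'$ of degree at most $k$, each of whose coefficients is one plus the mean of $2N$ independent uniform variables on $[0,1]$. The example is
\[
x=N^{-27k}\,\Pi\big(\tau-\Lambda(1-\chi)p,\ \ \tau-\Lambda(1+\chi)p'\big),\qquad y=N^{-39k}[\tau]_+ .
\]
Since $\|p\|_1,\|p'\|_1\le2N^{11k}$, we have $\|x\|\le1$. To sample in polynomial time, round the uniform variables to $N$ binary digits. This moves $x$ by at most $2^{-N}$.

\emph{Yes instances.} Let $\xi$ be a zero-one solution, and let $w$ list the values at $\xi$ of all monomials of degree at most $2k$. Then $w$ is orthogonal to $I_{2k}$, and $\|w\|\le N^{11k}$. Put $w_1=N^{-12k}(w,0)$ and $w_2=N^{-12k}(0,w)$, so that
\[
w_1^Tx=N^{-39k}\big(\tau-\Lambda(1-\chi(\xi))p(\xi)\big),\qquad
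w_2^Tx=N^{-39k}\big(\tau-\Lambda(1+\chi(\xi))p'(\xi)\big).
\]
We have $\chi(\xi)=\pm1$ and $p(\xi),p'(\xi)\ge1$. Hence one of these numbers equals $N^{-39k}\tau$, and the other is negative. Every example, rounded or not, satisfies $y=[w_1^Tx]_++[w_2^Tx]_+$.

\emph{No instances.} Assume the conclusion of lemma \ref{lem:views}, and consider unrounded examples. For a function $\varphi$, the quantity $\E(-1)^\tau\varphi(\tau)$ is, up to sign, $4^{-N}$ times the central difference of $\varphi$ of order $2N$ at zero. It follows that
\begin{equation}\label{eq:diff}
|\E(-1)^\tau\varphi(\tau)|\le\mathrm{Lip}(\varphi),\qquad
|\E(-1)^\tau\varphi(\tau)|\le4^{-N}\sup|\varphi^{(2N)}|,
\end{equation}
the latter when $\varphi$ has $2N$ continuous derivatives. The second difference of $[\tau]_+$ is the indicator of $\tau=0$, so
\begin{equation}\label{eq:label}
|\E(-1)^\tau y|=N^{-39k}\,4^{-N}\binom{2N-2}{N-1}\ge\frac{N^{-39k}}{8N}\ge\frac{N\varepsilon}{8}.
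\end{equation}

We claim that every neuron satisfies
\begin{equation}\label{eq:neuron}
|\E(-1)^\tau\sigma(v^Tx+b)|\le O(N^{-4^j})\,\|v\| .
\end{equation}
The vector $N^{-27k}\Pi v$ is a pair $(L_1,L_2)$ of functionals of order $2k$, and
\[
v^Tx=\lambda\tau-\Lambda L_1\big((1-\chi)p\big)-\Lambda L_2\big((1+\chi)p'\big),\qquad \lambda=L_1(1)+L_2(1).
\]
Here $|\lambda|\le\|v\|$. If $\lambda=0$, the left side of \eqref{eq:neuron} is zero. Otherwise assume that $|L_1(1)|\ge|\lambda|/2$. The other case is the same with $L_2$ and $1+\chi$.

Apply theorem \ref{thm:spread} to $L=L_1/L_1(1)$ and the vector $\mu=[1]_{L,k}$. Except with probability $O(N^{-4^j})$ over $\chi$, there is a monomial $p_0$ of degree at most $k$ for which
\[
\zeta=-\Lambda L_1\big((1-\chi)p_0\big)\quad\text{satisfies}\quad|\zeta|\ge\Lambda\gamma|\lambda|/2=4N|\lambda| .
\]
The excluded values of $\chi$ contribute $O(N^{-4^j})|\lambda|$, by the first bound in \eqref{eq:diff}.

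For any other $\chi$, condition on everything except $\tau$ and the coefficient $U$ of $p_0$ in $p$. The neuron is then $\sigma(\lambda\tau+\zeta U+b')$ for a constant $b'$. Let $H(z)=\E\,\sigma(z+\zeta U+b')$. Averaging over one of the $2N$ uniform variables in $U$ turns a derivative into a difference quotient with step $|\zeta|/(2N)$. Using the Lipschitz bound for the first derivative, and this fact for the others, we find
\[
\sup|H^{(2N)}|\le(4N/|\zeta|)^{2N-1}\le|\lambda|^{1-2N}.
\]
The second bound in \eqref{eq:diff}, applied to $\varphi(\tau)=H(\lambda\tau)$, shows that the contribution is at most $4^{-N}|\lambda|$. This proves \eqref{eq:neuron}.

Now let $g$ be a shallow network with $\|g\|\le2(d/\varepsilon)^\beta\le2N^{64\beta k}$. By \eqref{eq:neuron} and the choice of $j$, we have $|\E(-1)^\tau g(x)|=o(\varepsilon)$. Together with \eqref{eq:label}, this gives
\[
\E|g(x)-y|\ge\big|\E(-1)^\tau(g(x)-y)\big|\ge N\varepsilon/9 .
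\]
Since $g$ is $\|g\|$-Lipschitz, rounding changes the error by a negligible amount. So the error on rounded examples exceeds $3\varepsilon$.

\emph{The reduction.} Run the supposed algorithm on rounded examples, stopping it if it exceeds its time bound. Compute the path norm of its output to within a factor of two, and reject if this shows the promised bound to be violated. Otherwise $|g(x)-y|$ lies in an interval of polynomial length, so polynomially many fresh examples estimate its mean within $\varepsilon/2$, with probability $1-o(1)$. Accept if the estimate is at most $2\varepsilon$. Yes instances are accepted with probability at least $2/3-o(1)$, and no instances with probability $o(1)$. By theorem \ref{thm:lc} we have $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Conclusion}

Convex ReLU networks of constant size can be learned in polynomial time under every input distribution, and in the bounded case gradient descent is enough. The successful network scores each candidate label and then selects among the candidates. Unless $\mathrm{NP}=\mathrm{RP}$, this second stage cannot be traded for width, even when the target has only two neurons.

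The results have limits. The exponents in theorem \ref{thm:sgd} are large, and the objective \eqref{eq:loss} is not the squared error. The lower bound does not cover shallow networks of superpolynomial path norm. Most importantly, the target must be convex. The function $[\max(u_1,u_2)]_+-[\max(u_1,u_2)-\gamma]_+$ is a difference of two members of $\mathcal{C}_3$, and it encodes an intersection of two halfspaces with margin $\gamma$. Removing convexity would therefore give a polynomial-time algorithm for that class. The best algorithms we know for it are quasi-polynomial in $1/\gamma$ \cite{KS}, or subexponential in $d$ without a margin \cite{APS}.

\end{document}
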